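# Computable versus Full Almost-Sure Termination of Non-Overlapping Probabilistic Term Rewriting

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a non-overlapping term rewrite system does not terminate, then leftmost-innermost evaluation reveals this. For almost-sure termination (AST) of probabilistic systems, the same is known to hold under linearity and to fail without it. We ask whether some other computable strategy can take over. For AST, the answer is no. There is a finite orthogonal system with one fair coin and one duplicating rule that is not AST, although it terminates almost surely under every computable strategy and from every start term. The oracles that compute a counterexample are exactly those of PA degree. One non-left-linear rule in place of the duplicating rule has the same effect. For positive AST, computable strategies do suffice for finite non-overlapping systems with rational probabilities that are right-linear or sequential, but not for all orthogonal ones.

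## 1 Introduction

Termination of a term rewrite system (TRS) is a statement about all orders of evaluation. It is much easier to analyze if one knows a *perpetual* strategy, i.e., one that exposes non-termination whenever there is any. Computable perpetual strategies exist for the λ-calculus and for orthogonal rewriting, see, e.g., [3, 15]. For non-overlapping TRSs, leftmost-innermost evaluation is such a strategy [9, 17, 21].

For *probabilistic* TRSs (PTRSs) [1, 5], one considers *almost-sure termination* (AST), i.e., termination with probability 1, and *positive* AST (PAST), i.e., finite expected runtime. Kassing, Frohn, and Giesl [12] proved that leftmost-innermost evaluation still determines both properties if the PTRS is non-overlapping and linear, see also [13]. They also showed that neither half of linearity can be dropped.

Their counterexamples only defeat *innermost* evaluation. In each of them, another simple strategy finds the divergence. The loop-based criteria for disproving AST in [14] also yield simple strategies, which repeat a finite pattern of steps. So one may hope that non-linear systems merely call for a different strategy:

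> Does every finite non-overlapping PTRS have a computable perpetual strategy?

We read this question generously. The strategy may be tailored to the PTRS, may inspect the whole history, and may choose its start term. We obtain the following answers for finite PTRSs with rational probabilities.

- For AST, the answer is no, already with a single non-linear rule of either kind (Thm. 10). Refuting AST of these systems needs exactly as much non-computable information as refuting AST of arbitrary PTRSs (Thm. 12).
- For PAST, the answer is yes if the system is right-linear or sequential (Thm. 15).
- For orthogonal systems in general, the answer is no for PAST, too. There is such a system which is not PAST, although every computable strategy terminates *surely* (Thm. 16).

Thus AST and PAST behave differently here, whereas the criteria of [12] are the same for both. Moreover, sequentiality becomes relevant for perpetuality. For orthogonal TRSs it is not needed for this purpose.

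For *overlapping* rules, non-computable divergence is no surprise, since one can let the rules guess a path through Kleene's tree [16]. Likewise, the Π¹₁-hardness of PAST in [18] uses an explicit choice operator. Our systems have no choice between rules. We start from the known fact that copying a choice and resolving it do not commute [6, 8, 12], and turn this into a channel through which a strategy sends information to the system.

We recall the background in Sect. 2 and define computable variants of AST and PAST in Sect. 3. Sect. 4 presents the construction behind our counterexamples, and Sect. 5 contains the results. Full proofs are given in App. A for Sect. 5.1 and in App. B for Sect. 5.2 and 5.3.

## 2 Preliminaries

We use the standard notions of term rewriting [2]. A system is *orthogonal* if it is non-overlapping and left-linear. Root symbols of left-hand sides are *defined*, and all other symbols are *constructors*. A term is *basic* if its root is its only occurrence of a defined symbol.

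**Theorem 1 (Perpetuality for TRSs [9, 17, 21]).** *A non-overlapping TRS is terminating iff it is leftmost-innermost terminating.*

A *tree* over a finite alphabet D is a prefix-closed set T ⊆ D\*, and [T] is its set of infinite paths. For a word or path α, the letters are α(0), α(1), …, and α|n is the prefix of length n. We identify words with natural numbers by bijective base-|D| notation, so the empty word is 0.

Let φ₀, φ₁, … be a standard numbering of the partial computable functions. Running φₑ for a given number of steps is primitive recursive, and every computable function has infinitely many indices.

A *completion* is a total function f : ℕ → {0,1} with f(e) = φₑ(e) whenever φₑ(e) ∈ {0,1}. No completion f is computable, as one sees by considering an index of 1 − f. An oracle X ⊆ ℕ has *PA degree* if it computes a completion. These are the oracles that compute a complete consistent extension of Peano arithmetic. The halting problem is one of them.

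**Theorem 2 (PA Degrees [11], see also [7]).** *An oracle of PA degree computes a path of every infinite, finitely branching tree in which the list of children of a node is computable. The oracles of PA degree form a null set w.r.t. the fair-coin measure.*

## 3 Probabilistic Term Rewriting with Computable Strategies

A probabilistic rule has the form ℓ → {p₁ : r₁, …, pₖ : rₖ}, where each ℓ → rⱼ is a rewrite rule and the pⱼ > 0 sum to 1. It yields the steps C[ℓσ] → {p₁ : C[r₁σ], …, pₖ : C[rₖσ]}, whose *outcomes* are the terms C[rⱼσ]. We write ℓ → r for ℓ → {1 : r}.

**Throughout the paper, PTRSs have finitely many rules and symbols, and rational probabilities.**

For a PTRS S, let np(S) be the TRS of all rules ℓ → rⱼ. A term is *non-terminating* if it starts an infinite np(S)-sequence. Right-linearity of S refers to np(S), whereas overlaps refer to the left-hand sides of the probabilistic rules.

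**Definition 3 (RST, fAST, fPAST [12]).** A *rewrite sequence tree* (RST) 𝔗 has nodes v labeled by a probability pᵥ and a term tᵥ, with probability 1 at the root. At every inner node v, a step tᵥ → {p₁ : t₁, …, pₖ : tₖ} is selected, and the j-th child of v is labeled by pᵥ·pⱼ and tⱼ. Leaves need not be normal forms. Let

|𝔗| = Σ_{v leaf} pᵥ  and  edl(𝔗) = Σ_{v inner node} pᵥ.

S is *fully AST* (fAST) if |𝔗| = 1 for all RSTs 𝔗. It is *fully PAST* (fPAST) if edl(𝔗) < ∞ for all RSTs 𝔗.

Note that |𝔗| < 1 implies edl(𝔗) = ∞. Restricting the steps to leftmost-innermost ones yields the notions liAST and liPAST.

**Theorem 4 (Perpetuality for Linear PTRSs [12]).** *Let S be non-overlapping and linear. Then S is fAST iff it is liAST, and S is fPAST iff it is liPAST.*

We address a node by the sequence of outcomes that leads to it.

**Definition 5 (cAST, cPAST).** An RST is *X-computable* if an algorithm with oracle X determines for each node whether it is a leaf, and otherwise which step is selected. S is *computably AST* (cAST) if |𝔗| = 1 for all computable RSTs. It is *computably PAST* (cPAST) if edl(𝔗) < ∞ for all computable RSTs.

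Every computable history-dependent strategy generates a computable RST from each term. Conversely, a computable RST can be extended to such a strategy by using leftmost-innermost steps elsewhere. This neither increases |𝔗| nor decreases edl(𝔗). So our question is whether cAST implies fAST, and whether cPAST implies fPAST.

## 4 Simulating Choice by Evaluation Order

### 4.1 Gadgets

A *gadget* is a small PTRS G with a start term z whose normal forms are constants, called *digits*. We use three gadgets. Each contains the fair coin

a → {½ : b, ½ : c}

as its only rule with several outcomes.

**Example 6 (Copying and Comparing).** The orthogonal gadget G₁ has z = d(a) and the further rules

```
d(x) → cmp(x,x)     cmp(b,b) → ⟨0⟩     cmp(b,c) → ⟨1⟩
                    cmp(c,c) → ⟨0⟩     cmp(c,b) → ⟨1⟩
```

The non-overlapping and right-linear gadget G₂ has z = cmp(a,a) and the further rules

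```
cmp(x,x) → ⟨0⟩      cmp(b,c) → ⟨1⟩     cmp(c,b) → ⟨1⟩
```

In both gadgets, z has a *sure* evaluation, which always yields ⟨0⟩, and a *random* evaluation, which yields each digit with probability ½. In G₁, the sure evaluation is the innermost one and the random evaluation starts at the root. In G₂, it is the other way around.

The third gadget is based on Berry's non-sequential function [4].

**Example 7 (A Non-Sequential Gadget).** The orthogonal gadget G₃ has z = g(a,a,a) and the following further rules. Here, x is a variable, while u, u′ range over the constants b, c and i ranges over 1, 2, 3.

```
g(x,b,c) → cmp₁(x,x)        cmpᵢ(u,u′) → ⟨i,u,u′⟩
g(c,x,b) → cmp₂(x,x)        g(u,u,u)   → ⟨u⟩
g(b,c,x) → cmp₃(x,x)
```

There are 14 digits. We call ⟨i,b,c⟩ and ⟨i,c,b⟩ the *i-splits*.

A strategy can aim at any split, but it has to give up some splits with its very first step.

**Lemma 8 (Properties of G₃).**

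*(a) For each i, there is a finite RST from z whose leaves are digits and which reaches each of the two i-splits with probability 1/16.*

*(b) If the first step from z rewrites the i-th argument, then no i-split is reachable afterwards.*

*(c) For every step from a reduct of z and every digit δ, at most one outcome of the step can reach δ.*

### 4.2 Checking the Digits

Let D be the set of digits of a gadget and let T ⊆ D\* be a primitive recursive tree. The counter machine M_T has a register W and some auxiliary registers. It repeats the following *round*, which begins in a state q₀ that is not entered during the round.

1. Clear all auxiliary registers.
2. Read a digit and append it to the word in W.
3. Perform at least 16ⁿ steps, where n is the length of the word in W.
4. If W ∉ T, then halt. Otherwise go to q₀.

Apart from reading and the final jump, all of this is primitive recursive. So it can be implemented by LOOP programs [19], where Line 3 computes 16ⁿ in a cleared register. We compile these such that every loop has the form "while R > 0, decrement R and execute a body that does not change R". Induction on the nesting of loops yields:

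(∗) From *every* state and *all* register contents, M_T halts or enters q₀ after finitely many steps, reading at most one digit.

**Definition 9 (The PTRS S(G,T)).** Let M_T have k registers. We regard its states as k-ary symbols and represent numbers by the constructors O and s. Then S(G,T) consists of G and the following *machine rules*, where x⃗ = x₁, …, xₖ.

| Instruction in state q | Rules |
|---|---|
| increment register i | q(…, xᵢ, …) → q′(…, s(xᵢ), …) |
| test and decrement register i | q(…, s(xᵢ), …) → q′(…, xᵢ, …) and q(…, O, …) → q″(…, O, …) |
| read | q(x⃗) → wait(z, x⃗) and wait(δ, x⃗) → q_δ(x⃗) for all δ ∈ D |

Here q′, q″, and q_δ are the respective successor states. The *initial term* is the basic term q₀(O, …, O).

The machine rules are linear, and S(G,T) is a non-overlapping constructor system. Hence S(G₁,T) and S(G₃,T) are orthogonal, and S(G₂,T) is right-linear.

## 5 Relating Computable and Full Termination

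### 5.1 From cAST to fAST

By Ex. 6, a strategy can send the digit 0 reliably, but the digit 1 only with probability ½. We compensate for this by repetition. Divide words over {0,1} into consecutive blocks, where block e = 0, 1, … has length e + 2. The *value* of a block is its largest digit. Define the tree T₁ as follows.

> w ∈ T₁ iff for every complete block e of w such that φₑ(e) halts within |w| steps with a result in {0,1}, this result is the value of the block.

T₁ is primitive recursive, and α ∈ [T₁] holds iff the block values of α form a completion. Let S₁ = S(G₁,T₁) and S₂ = S(G₂,T₁). Each of these systems has exactly one non-linear rule.

**Theorem 10 (cAST Does Not Imply fAST).** *Let S be the orthogonal PTRS S₁ or the non-overlapping right-linear PTRS S₂. For every oracle X:*

*there is an X-computable S-RST 𝔗 with |𝔗| < 1  ⟺  X has PA degree.*

*In particular, S is cAST but not fAST.*

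*Proof Sketch.* A strategy that knows a completion can transmit it without error with probability at least ½. Conversely, every infinite branch contains a copy of M_T that follows a path of T₁, whatever the start term is. If these branches have positive probability, then a majority vote in the style of [11] computes a completion. ∎

**Corollary 11 (Randomized and Innermost Strategies).**

*(a) S₁ and S₂ terminate almost surely from every term under every computable strategy that may also toss private fair coins.*

*(b) Every innermost S₁-RST is finite.*

The bound in Thm. 10 is the worst possible, even among overlapping systems.

**Theorem 12 (PA Degrees Always Suffice).** *If a PTRS is not fAST, then every oracle of PA degree computes an RST 𝔗 with |𝔗| < 1.*

### 5.2 From cPAST to fPAST

To refute AST, a strategy has to succeed on a set of branches of positive probability. To refute PAST, it will be enough to keep a single branch alive, and the strategy need not know which one. In the presence of duplication, it should therefore postpone every coin that might still be copied.

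**Definition 13 (Sequentiality).** A redex position π of t is *external* if no np(S)-sequence from t has a step strictly above π that is not preceded by a step at π. A PTRS is *sequential* if it is orthogonal and some algorithm finds an external position in every reducible term.

The strongly sequential systems of Huet and Lévy [10] are the standard examples, since their indices are external regardless of the right-hand sides. In App. B we check directly that S₁ is sequential. So sequentiality does not help for AST.

**Lemma 14 (Keeping a Branch Alive).** *Let S be non-overlapping, and right-linear or sequential. Then every non-terminating term is the root of an infinite computable RST.*

The sequential case adapts the classical perpetual strategies which evaluate an argument first only if it is about to be erased [3, 15]. The right-linear case is closely related to Nishida's theorem on right-linear overlay TRSs [20].

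**Theorem 15 (From cPAST to fPAST).** *If a PTRS S is non-overlapping, and right-linear or sequential, then:*

*S is fPAST ⟺ S is cPAST.*

*Proof Sketch.* The tree from Lemma 14 either refutes AST or has infinitely many leaves. In the second case, we attach a sufficiently long finite computation to each leaf, using a second copy of the start term. This adapts the idea by which Kassing and Giesl relate PAST to strong AST [13]. ∎

Thm. 15 concerns the PTRS as a whole: the computable witness may need a larger start term than the given one. It shows that computable strategies detect the infinite expected runtime of S₁ and S₂, although they cannot detect their divergence.

### 5.3 Dropping Sequentiality

Let δᵢ = ⟨i,b,c⟩ and D′ = {δ₁, δ₂, δ₃}. Now let block e start at position Nₑ and have length Lₑ = 3^(e·Nₑ), where N₀ = 0 and Nₑ₊₁ = Nₑ + Lₑ. Define the primitive recursive tree T₃ ⊆ D′\* as follows.

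> w ∈ T₃ iff for every complete block e of w such that φₑ(e) halts within |w| steps with a word over D′ of length Lₑ, the block is equal to this word.

**Theorem 16 (cPAST Does Not Imply fPAST).** *The orthogonal PTRS S₃ = S(G₃,T₃) is not fPAST, but every computable S₃-RST is finite.*

*Proof Sketch.* Following a path of T₃ has infinite expected cost due to Line 3 of M_T. By Lemma 8, an infinite computable RST lets us predict, again and again, a split that some copy of M_T does not read next. T₃ diagonalizes against all such predictions. Its blocks are long enough to handle any number of copies of M_T in the start term. ∎

For basic start terms, the two negative results can be combined.

**Theorem 17 (Sure Termination versus Divergence on Basic Terms).** *There is an orthogonal PTRS S₄ such that every computable RST with a basic start term is finite, but some RST 𝔗 with a basic start term has |𝔗| ≤ ½.*

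By Lemma 14, no sequential system behaves like S₄. The following table summarizes the results for arbitrary start terms.

| Non-overlapping and … | cAST ⟹ fAST | cPAST ⟹ fPAST |
|---|---|---|
| linear | yes [12] | yes [12] |
| right-linear | no (Thm. 10) | yes (Thm. 15) |
| sequential | no (Thm. 10) | yes (Thm. 15) |
| left-linear | no (Thm. 10) | no (Thm. 16) |

## 6 Conclusion

We showed that the linearity requirement of Thm. 4 cannot be removed by choosing a better strategy. With one non-linear rule, even all computable strategies together may fail to characterize fAST. Consequently, no technique that disproves AST by describing a computable RST can handle S₁ or S₂. For PAST, computable witnesses exist for right-linear non-overlapping and for sequential systems, but not for all orthogonal ones.

Our results do not exclude characterizations of fAST by restricted rewrite relations that remain non-deterministic. We also leave open whether Thm. 17 holds for arbitrary start terms, and more generally, whether cPAST implies fAST for orthogonal PTRSs. The difficulty is that parallel copies of a machine can serve each other as sources of randomness.

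# Appendix

## A Proofs for AST

An arbitrary start term may contain several machines in unreachable configurations, nested in each other or below duplicating symbols. We first show that this only affects a finite part of each branch.

Fix S = S(G,T) with G ∈ {G₁, G₂, G₃} and a branch of an S-RST. The *state symbols* are wait and the states of M_T. An occurrence of wait is *active* if it was created on the branch by the rule q(x⃗) → wait(z, x⃗), or descends from such an occurrence. Its first argument is then a reduct of z. A G-step is *regular* if it takes place in the first argument of an active wait. All other G-steps are *stray*.

Consider a section of the branch without stray steps. Regular steps do not involve state symbols. A machine step replaces one state symbol by another and neither copies nor erases any others. So each occurrence of a state symbol can be traced through the section, and we call it a *thread*. Every step *belongs* to exactly one thread: it is a machine step at this thread or a regular step in its first argument.

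The *configuration* of a thread consists of its state and the numbers of leading s-symbols in its register arguments. A step of another thread does not change it. Indeed, such a step leaves the thread's subterm intact, possibly moving it, or it replaces a proper subterm with a state symbol at the root by another such term. The thread's own machine steps change its configuration as in M_T, where reading takes two steps. If a register argument does not end in O, the thread may get stuck, but it has no additional moves.

**Lemma 18 (Threads).** *Every infinite branch has a node v and threads θ₁, …, θₘ with m ≥ 1 such that all steps from v on belong to these threads. Moreover, for each j there are αⱼ ∈ [T] and nⱼ ∈ ℕ with the following properties.*

- *For every n ≥ nⱼ, the thread θⱼ performs a "round n", which starts in q₀ with W = αⱼ|n and reads αⱼ(n).*
- *These rounds are consecutive, and at v the thread θⱼ is in round nⱼ.*

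*If the start term is basic, then m = 1.*

*Proof.* Let variables have weight 0. For a term f(t₁, …, tₙ), let Σ be the sum of the weights of its arguments, where the first argument of an active wait is not counted. The weight of the term is

- 1 + Σ if f is a, cmp, or cmpᵢ,
- 2 + 2Σ if f is d or g,
- Σ otherwise.

Machine steps and regular steps preserve the weight. Stray steps decrease it. For the duplicating rules, this is the inequality 2 + 2y > 1 + 2y, where y is the weight of the copied term. All other G-rules replace a term of positive weight by a constructor constant. So there are only finitely many stray steps. The same weights show that np(G) terminates.

After the last stray step, there is a fixed finite number of threads. Let θ₁, …, θₘ be those with infinitely many steps. By (∗) and termination of np(G), each θⱼ enters q₀ infinitely often. Between two consecutive visits, it appends one digit to W and verifies W ∈ T. So the contents of W at these visits are consecutive prefixes of some αⱼ ∈ [T]. Choose v so late that every θⱼ has visited q₀ and all other threads have made their last step.

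In a basic term, a defined state symbol can only occur at the root. There it is never copied, and thus m = 1. ∎

**Proof of Thm. 10.**

"⟸": Let f be an X-computable completion. Start with the initial term and rewrite until the machine halts. For the digits of block e, use the sure evaluation of z if f(e) = 0 and the random evaluation if f(e) = 1. This RST 𝔗 is X-computable. The machine only halts if some block e is completed with a value different from f(e). For each e, this has probability at most 2^(−e−2). Hence |𝔗| ≤ ½.

"⟹": Let 𝔗 be X-computable with |𝔗| < 1. Let ℙ be the probability measure on maximal branches where the set [u] of branches through a node u has measure pᵤ. The infinite branches have measure 1 − |𝔗| > 0.

*1. We fix one thread.* For a node v and an occurrence θ of a state symbol in tᵥ, let B(v,θ) consist of the infinite branches through v on which, from v on, there is no stray step and θ enters q₀ infinitely often. These are countably many Borel sets, and by Lemma 18 they cover all infinite branches. So some B = B(v,θ) has positive measure.

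On each β ∈ B, the contents of θ's register W at its visits to q₀ from v on are longer and longer prefixes of a path α_β ∈ [T₁]. By Lévy's zero-one law, there is a node u at or below v with

ℙ(B ∩ [u]) > ⅔·pᵤ.

The finite objects v, θ, and u are built into the following algorithm.

*2. We compute a function f.* A node u′ at or below u *votes for i at e* if

- there is no stray step between v and u′,
- θ is in state q₀ at u′, and
- block e of the word in its register W is complete and has value i.

This is decidable with oracle X. To compute f(e), search for an i ∈ {0,1} and finitely many pairwise incomparable nodes that vote for i at e and have total probability greater than pᵤ/3. Return this i.

Every branch in B ∩ [u] contains a node that votes at e. So for some i, the branches containing a vote for i at e have measure greater than pᵤ/3. Finitely many of the topmost such nodes already exceed this bound. Thus the search terminates.

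*3. We show that f is a completion.* We have ℙ([u] ∖ B) < pᵤ/3. So one of the nodes found lies on a branch β ∈ B, and f(e) is the value of block e of α_β ∈ [T₁]. Hence f(e) = φₑ(e) whenever φₑ(e) ∈ {0,1}. ∎

**Proof of Cor. 11.** (a) Let X be the sequence of private coin tosses. For almost every X, the strategy generates an X-computable RST, and X does not have PA degree by Thm. 2. By Thm. 10, this RST terminates with probability 1. Now integrate over X.

(b) An infinite RST has an infinite branch by König's lemma. Innermost evaluation of d(a) always yields ⟨0⟩. So the path α₁ ∈ [T₁] from Lemma 18 would eventually be constant, and its block values would form a computable completion. ∎

**Proof of Thm. 12.** Choose a term t and a rational number γ < 1 such that some RST with root t terminates with probability at most γ. A *plan of depth n* fixes, for all nodes of depth less than n of an RST with root t, whether they are leaves and otherwise which step is selected. We require that the leaves declared in this way have total probability at most γ.

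The plans form an infinite, finitely branching tree under extension, with computable lists of children. By Thm. 2, every oracle of PA degree computes a path of this tree. Such a path is an RST 𝔗 with |𝔗| ≤ γ. ∎

## B Proofs for PAST and Sure Termination

**S₁ is sequential.** For each defined symbol f of S₁, there is a set I_f of argument positions with the following property. Every left-hand side with root f has a constructor applied to variables at each position in I_f, and variables at all other argument positions. For constructors f, let I_f = ∅. By left-linearity, whether f(t₁, …, tₙ) is a redex only depends on f and on the roots of the tᵢ with i ∈ I_f.

Let t = f(t₁, …, tₙ) be reducible. If t is a redex, return the root position. Otherwise there are two cases.

- Some tᵢ with i ∈ I_f is reducible and has a defined root. Then continue in tᵢ. By induction, the root of tᵢ is unchanged until the returned position is contracted. So t does not become a redex before that.
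- Otherwise, the roots of the tᵢ with i ∈ I_f never change, and t never becomes a redex. Then continue in any reducible argument. ∎

**Proof of Lemma 14.** We compute a step for every reducible term t such that, if t is non-terminating, then so is some outcome. Applying these steps at all reducible nodes yields the desired RST.

*1. S is right-linear.* Select the leftmost-innermost redex ℓσ, with the rule ℓ → {p₁ : r₁, …, pₖ : rₖ}. Trace this occurrence through an infinite np(S)-sequence from t.

No step takes place strictly below it. If a step takes place strictly above it, then by non-overlappingness the occurrence lies in the instance of a variable y of the applied rule. By right-linearity, it has at most one descendant. So there is exactly one descendant until it is erased or contracted. If it is contracted, then by non-overlappingness the result is some rⱼσ, and we choose this j. Otherwise let j be arbitrary.

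Replace the descendant by rⱼσ in every term of the sequence where it exists. Each step except its contraction can still be simulated by at least one step. This is clear unless the step is above the descendant. In that case, we first rewrite the corresponding copies of ℓσ below the other occurrences of y in the left-hand side to rⱼσ, and then apply the rule. Hence the j-th outcome is non-terminating.

*2. S is sequential.* Let t = C[ℓσ], where ℓσ is at the computed external position π and the rule is ℓ → {p₁ : r₁, …, pₖ : rₖ}. A variable of ℓ is *dead* if it occurs in no rⱼ. If σ(x) is reducible for some dead x, take the first such x and recursively select the step for σ(x). Otherwise contract π.

We use induction on t. In an infinite sequence from t, every step before the first step at π is parallel to π or inside σ, since π is external and S is orthogonal. So one of the following holds.

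- (A) π is never contracted and infinitely many steps are parallel to π.
- (B) σ(y) is non-terminating for some variable y of ℓ.
- (C) The sequence starts with t →\* C′[ℓσ′] → C′[rⱼσ′], where C →\* C′ and σ →\* σ′. Then C[rⱼσ] →\* C′[rⱼσ′], so C[rⱼσ] is non-terminating.

In Case (A), every term of the form C[t′] is non-terminating, and all outcomes have this form.

Suppose that the selected step contracts π. In Case (B), y is not dead, so some outcome contains σ(y). In Case (C), C[rⱼσ] is an outcome.

Suppose that the selected step is inside σ(x) for a dead x. In Case (B), we use the induction hypothesis if y = x. If y ≠ x, then every outcome contains σ(y). In Case (C), every outcome rewrites to C[rⱼσ], because ℓ is linear and x does not occur in rⱼ. ∎

**Proof of Thm. 15.** The direction "⟹" is trivial. Assume that S is not fPAST.

If all symbols have arity at most 1, then S is linear. By Thm. 4, the fully evaluated leftmost-innermost RST of some term has infinite edl. This RST is computable.

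Otherwise, let h have arity at least 2, and let 𝔗 be an RST with root t and edl(𝔗) = ∞. By König's lemma, t is non-terminating. So Lemma 14 yields an infinite computable RST 𝔘 with root t. If 𝔘 has only finitely many leaves, then it has a node that is deeper than all of them. Thus |𝔘| < 1 and edl(𝔘) = ∞.

Now let 𝔘 have infinitely many leaves. The finite truncations of 𝔗 have unbounded edl. So for each leaf v of 𝔘, exhaustive search finds a finite RST 𝔉ᵥ with root t and edl(𝔉ᵥ) ≥ 1/pᵥ. Start with h(t, …, t), follow 𝔘 in the first argument, and after reaching a leaf v, follow 𝔉ᵥ in the second argument. This RST is computable. Each leaf of 𝔘 contributes at least 1 to its edl, which is therefore infinite. ∎

**Proof of Lemma 8.** (a) Rewrite the two arguments other than the i-th. With probability ¼, the rule that introduces cmpᵢ matches. In that case, apply it, rewrite both copies of a, and apply the cmpᵢ-rule. Each i-split then has conditional probability ¼. In the other cases, normalize arbitrarily. This yields a digit, since the g-rules cover all eight triples over {b,c}, and this digit is not an i-split.

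(b) The two arguments of cmpᵢ would be copies of the same constructor.

(c) Only coin steps have two outcomes. If the coin is an argument of cmpᵢ, then its outcome is recorded in the digit. Let it be the j-th argument of g. To reach ⟨u⟩ or ⟨j,u,u′⟩, the outcome must be u. To reach ⟨i,u,u′⟩ with i ≠ j, it must be the j-th argument of the left-hand side of the rule that introduces cmpᵢ. ∎

By Lemma 8 (c), the digits determine all coin tosses. So from the digits read so far, one can reconstruct what a computable strategy does next.

**Lemma 19 (Prediction).** *Let 𝔗 be an infinite computable S(G₃,T)-RST. Then there are paths α₁, …, αₘ ∈ [T] with m ≥ 1, a number n₀, and a total computable function P from m-tuples of words to {1,2,3} with the following property:*

*for every n ≥ n₀ and i = P(α₁|n, …, αₘ|n), some αⱼ(n) is not an i-split.*

*If the start term of 𝔗 is basic, then m = 1.*

*Proof.* Take an infinite branch β, and take v, θⱼ, αⱼ, nⱼ from Lemma 18. Let n₀ be greater than all nⱼ. On input (w₁, …, wₘ), the function P returns 1 unless all wⱼ have the same length n ≥ n₀. In that case it walks down 𝔗 from v, tracing the θⱼ and counting their rounds from nⱼ on. At each node it acts as follows.

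1. If the node is a leaf or its step belongs to none of the θⱼ, return 1.
2. For a machine step of some θⱼ, go to the only child.
3. For a regular step of θⱼ in a round n′ < n, go to the child where the first argument of θⱼ can still reach the digit wⱼ(n′). By Lemma 8 (c), there is at most one such child. If there is none, return 1.
4. A regular step of θⱼ in round n is the first one of this round. So it rewrites some argument i of z = g(a,a,a). Return i.

Each round of a thread has finitely many steps, and no thread completes round n without a regular step. So the walk ends on every input. It is effective, because 𝔗 is computable and z has only finitely many reducts.

On the input (α₁|n, …, αₘ|n), the walk stays on β and ends in Case 4, for some thread θⱼ. By Lemma 8 (b), the digit αⱼ(n) read in this round is not an i-split. ∎

**Proof of Thm. 16.**

*1. S₃ is not fPAST.* The tree T₃ has a path α: let block e be φₑ(e) if this is a word over D′ of length Lₑ, and arbitrary otherwise. Start with the initial term. In round n, evaluate z as in Lemma 8 (a) for the i with α(n) = δᵢ, and stop if the result is not δᵢ.

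With probability 16^(−n−1), the first n + 1 digits are those of α. Then Line 3 of round n performs at least 16^(n+1) steps. So every round contributes at least 1 to the edl.

*2. Every computable RST is finite.* Otherwise, take α₁, …, αₘ, n₀, and P from Lemma 19. We define a computable function F, where F(e) = 0 for e < m.

For e ≥ m, there are 3^(m·Nₑ) ≤ Lₑ tuples of m words of length Nₑ over D′. List them effectively in a sequence of length Lₑ, repeating entries if necessary. The word u = F(e) of length Lₑ is defined from left to right. If (w₁, …, wₘ) is entry k of the list, for 0 ≤ k < Lₑ, then

u(k) = δᵢ, where i = P(w₁·(u|k), …, wₘ·(u|k)).

Choose an index e of F with e ≥ m and Nₑ ≥ n₀. By the definition of T₃, block e of every αⱼ is u = φₑ(e). Let (α₁|Nₑ, …, αₘ|Nₑ) be entry k of the list, and let n = Nₑ + k. Then αⱼ|n = (αⱼ|Nₑ)·(u|k) for all j. So every αⱼ(n) is the i-split δᵢ for i = P(α₁|n, …, αₘ|n). This contradicts Lemma 19. ∎

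**Proof of Thm. 17.** We use all 14 digits, and block e now has length 8(e + 2). A word w *hits* φₑ at position n if w(n) is an i-split for i = φₑ(w|n). Define the primitive recursive tree T₄ as follows.

> w ∈ T₄ iff for every complete block e of w the following holds: if φₑ(w|n) halts within |w| steps with a result in {1,2,3} for all positions n of the block, then w hits φₑ at some position of the block.

Let S₄ = S(G₃,T₄).

*1. Some RST 𝔗 has |𝔗| ≤ ½.* Start with the initial term and rewrite until the machine halts. In a round of block e that starts with W = w, evaluate z as in Lemma 8 (a). Use i = φₑ(w) if this is defined and lies in {1,2,3}, and use i = 1 otherwise.

Whatever happened before, the round yields an i-split with probability 1/8. The machine only halts if this fails in all rounds of some block. Since (7/8)⁸ < ½, we obtain

|𝔗| ≤ Σₑ (7/8)^(8(e+2)) ≤ Σₑ 2^(−e−2) = ½.

*2. Every computable RST with a basic start term is finite.* Otherwise, Lemma 19 yields α₁ ∈ [T₄] and a total computable unary function P with values in {1,2,3} such that α₁ hits P at no position n ≥ n₀. Choose an index e of P such that block e starts after n₀. As P is total, the definition of T₄ forces every sufficiently long prefix of α₁ to hit P in block e. This is a contradiction. ∎
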